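# How many components can partial least squares use in function-on-function regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov form of functional partial least squares has one tuning parameter, the number $p$ of components. Its original consistency theory caps $p$ at $O(n^{1/2})$ for sample size $n$, although the side conditions keep $p$ below $\ln n$. We determine how fast $p$ can grow while the slope estimator remains well defined and $L_2$-consistent, in the most favourable fixed model with non-zero Gaussian errors independent of the predictor. Among predictors whose norm has a finite moment of order $q>2$, the supremal exponent of $n$ is $\max\{2/(q+2),\,3-2\sqrt2\}$. It equals $1/3$ under the customary fourth moment, and $3-2\sqrt2\approx0.172$ for Gaussian or bounded predictors. For non-decreasing $p=p_n$ eventually exceeding $n^\gamma$ for some $\gamma>3-2\sqrt2$, the criterion is exact: such a model exists if and only if $\sum_np_n^{1+q/2}n^{-2}<\infty$. The impossibility half covers every covariance function and every slope.

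## 1 Introduction

Whoever relates two random curves by partial least squares (PLS) must decide how many components to keep. The number that a sample of size $n$ can afford depends strongly on the predictor. Here are two instances, both established below for non-zero Gaussian errors independent of the predictor.

**Brownian predictor.** Whatever the slope, PLS with $p_n\to\infty$ components is well defined and $L_2$-consistent if and only if $p_n=o(n^{1/6})$.

**Predictor with rare bursts.** Some predictor with a finite fourth moment keeps PLS consistent with $n^{1/3}(\ln n)^{-0.34}$ components. No predictor with a finite fourth moment does so with $n^{1/3}(\ln n)^{-1/3}$ components.

The function-on-function regression (FoFR) of $Y\in L_2(\mathbb I_Y)$ on $X\in L_2(\mathbb I_X)$, for compact intervals $\mathbb I_X$ and $\mathbb I_Y$, is
$$
Y(t)=\mu_Y(t)+\int_{\mathbb I_X}\{X(s)-\mu_X(s)\}\beta^*(s,t)\,{\rm d}s+\varepsilon(t).
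$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for every $L_2$ norm and inner product. Let $R$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Let $\Gamma$ be the operator on $L_2(\mathbb I_X\times\mathbb I_Y)$ that applies $R$ to the first argument.

A *model* is a law of $(X,Y)$, not varying with $n$, that satisfies (A1)–(A3) of the Appendix. In brief, $X$ is square integrable and infinite-dimensional, $\beta^*$ is identifiable, and $\varepsilon$ is a non-zero Gaussian process independent of $X$.

Given $n$ independent copies $(X_i,Y_i)$, let $\hat R$ and $\hat\Gamma$ be the sample versions of $R$ and $\Gamma$, with divisor $n$. Put $\hat r(s,t)=n^{-1}\sum_i\{X_i(s)-\bar X(s)\}\{Y_i(t)-\bar Y(t)\}$. The fAPLS estimator of Zhou (2020) is
$$
\hat\beta_p=\mathop{\rm arg\,min}_{\beta\in{\rm span}\{\hat r,\hat\Gamma\hat r,\ldots,\hat\Gamma^{p-1}\hat r\}}\ \sum_{i=1}^n\Big\|Y_i-\bar Y-\int_{\mathbb I_X}(X_i-\bar X)(s)\beta(s,\cdot)\,{\rm d}s\Big\|^2.
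$$
Its explicit formula inverts $\hat H_p=[\langle\hat\Gamma^{j-1}\hat r,\hat\Gamma^{j'}\hat r\rangle]_{1\le j,j'\le p}$. This is possible exactly when the span has dimension $p$, that is, when $p$ components exist. We say that a model *sustains* a deterministic sequence of integers $p_n\to\infty$ if
$$
\Pr(\hat H_{p_n}\text{ is invertible})\to1\qquad\text{and}\qquad\|\hat\beta_{p_n}-\beta^*\|=o_p(1).
$$

Delaigle and Hall (2012) developed this form of functional PLS for a scalar response, with expansions for $p=O(n^{1/2})$ subject to a condition on the smallest eigenvalue of a Hankel matrix. Zhou (2020) carried it over to FoFR. His consistency conditions include ${\rm E}\|X\|^4<\infty$, the same cap on $p$, and a similar eigenvalue condition.

Another line of work treats PLS, or its minimal-residual variant, as a conjugate gradient method. It bounds the error of an iterate chosen by a data-driven or oracle rule (Blanchard and Krämer, 2016; Gupta et al., 2023; Babii et al., 2024; Hucker and Reiß, 2024; Hucker et al., 2025). Babii et al. (2024) also bound the number of components that their rule selects.

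Closest to our argument is the noise-free theory. When $\lambda_j=O(j^{-a})$, it shows that $p$ conjugate gradient steps resolve the spectrum down to the order $p^{-a-2}$. Such bounds go back to Nemirovskiy and Polyak (1984) and Hanke (1996), and Velikanov and Yarotsky (2022) gave matching examples. We know of no earlier result that determines, over all covariance functions, how many components are compatible with consistency. Our answer is as follows.

**Proposition 1.** *Fix $q>2$.*

*(a) Let $p_n$ be non-decreasing, with $p_n\ge n^\gamma$ for some $\gamma>3-2\sqrt2$ and all large $n$. Some model with ${\rm E}\|X\|^q<\infty$ sustains $p_n$ if and only if*
$$
\sum_{n=1}^\infty\frac{p_n^{1+q/2}}{n^2}<\infty.\tag{1}
$$

*(b) The supremum of those $\gamma>0$ for which some model with ${\rm E}\|X\|^q<\infty$ sustains $\lceil n^\gamma\rceil$ is*
$$
\max\Big\{\frac2{q+2},\ 3-2\sqrt2\Big\}.
$$
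*Over models with Gaussian $X$, or with bounded $\|X\|$, the supremum is $3-2\sqrt2$.*

The two terms cross at $q=4+4\sqrt2\approx9.66$. Below that order, heavier tails make room for more components.

**Remark 1.** The conditions of Zhou (2020) permit far fewer than $n^{1/2}$ components. His (C5) implies $n\tau_p^4\to\infty$, where $\tau_p$ is the smallest eigenvalue of $[\langle\Gamma^j\beta^*,\Gamma^{j'+1}\beta^*\rangle]_{1\le j,j'\le p}$. Test this matrix on the coefficients of the monic polynomial $Q(x)=\prod_{j<p}(x-\lambda_j)$:
$$
\tau_p\le\langle\beta^*,\Gamma^3Q(\Gamma)^2\beta^*\rangle\le\lambda_1^3\|\beta^*\|^2\prod_{j<p}\lambda_j^2\le\lambda_1^3\|\beta^*\|^2\Big(\frac{{\rm tr}\,R}{p-1}\Big)^{2p-2}.
$$
Hence (C5) forces $p=O(\ln n/\ln\ln n)$. By Proposition 1, under a fourth moment this range can be extended, in suitable models, to every power below $n^{1/3}$, and in no model to $n^{1/3}$ itself.

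Section 2 gives a finite-sample lower bound and the limits on $p_n$ that follow from it. Section 3 presents two examples attaining the exponents in Proposition 1. Section 4 discusses scope and open questions. The Appendix contains the conditions and the proofs.

## 2 Method

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and $\hat\phi_j$ be the eigenvalues and eigenfunctions of $\hat R$. For each $j$ with $\hat\lambda_j>0$, define the $j$th coordinate of a surface $\beta$ as
$$
\beta_{[j]}=\int_{\mathbb I_X}\hat\phi_j(s)\beta(s,\cdot)\,{\rm d}s\in L_2(\mathbb I_Y),
$$
and write $b_j=\beta^*_{[j]}$. Sums of coordinates run over these $j$.

Put $v_{ij}=(n\hat\lambda_j)^{-1/2}\langle X_i-\bar X,\hat\phi_j\rangle$. The vectors $(v_{1j},\ldots,v_{nj})$ are orthonormal, and the entries of each sum to zero. Therefore
$$
y_j:=\sum_iv_{ij}Y_i=(n\hat\lambda_j)^{1/2}b_j+e_j,
$$
where, given $X_1,\ldots,X_n$, the $e_j$ are independent copies of $\varepsilon$. Up to a term free of $\beta$, the residual sum of squares equals
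$$
\sum_j\|y_j-(n\hat\lambda_j)^{1/2}\beta_{[j]}\|^2.\tag{2}
$$
Since $\hat r_{[j]}=(\hat\lambda_j/n)^{1/2}y_j$, the $(j,j')$ entry of $\hat H_p$ is $\int x^{j+j'-1}{\rm d}\hat\nu(x)$, where
$$
\hat\nu=n^{-1}\sum_j\hat\lambda_j\|y_j\|^2\delta_{\hat\lambda_j}.
$$
Almost surely no $y_j$ vanishes. Thus $\hat H_p$ is invertible if and only if $\hat R$ has at least $p$ distinct positive eigenvalues.

We describe the spectrum through the effective dimension (Caponnetto and De Vito, 2007) and its sample version,
$$
N(T)=\sum_j\frac{T\lambda_j}{1+T\lambda_j},\qquad\hat N(T)=\sum_j\frac{T\hat\lambda_j}{1+T\hat\lambda_j},\qquad T>0.
$$
As $T$ grows, $N(T)$ increases to infinity and $N(T)/T$ decreases from ${\rm tr}\,R$ to zero. Finally, set $\sigma^2={\rm E}\|\varepsilon\|^2$ and $\kappa_k=\|\beta^*\|^2-\sum_{j\le k}\|b_j\|^2$.

**Proposition 2.** *In any model, condition on $X_1,\ldots,X_n$. Let $k\ge4$ satisfy $\hat\lambda_k>0$. Put $T_k=k^2/(10\hat\lambda_k)$ and $G=\hat N(T_k)$, so that $G\ge k/2$. If $S>0$ and $\hat N(S)\le G/2$, then with conditional probability at least $1-64/k$,*
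$$
\inf_{p\ge2k}\|\hat\beta_p-\beta^*\|^2\ge\frac{\sigma^2SG}{4n}-\kappa_k.
$$

The proof shows that $2k$ components already fit the noise in about $G$ directions. No surface close to $\beta^*$ can fit the data that well.

### 2.1 Asymptotic properties

The next result requires no decay rate, no eigenvalue spacing and no condition on the scores of $X$.

**Proposition 3.** *Suppose that a model sustains $p_n$.*

*(a) Then $p_n=o(n^{1/2})$.*

*(b) If also ${\rm E}\|X\|^q<\infty$ for some $q>2$, and $p_n\ge n^\gamma$ for some $\gamma>3-2\sqrt2$ and all large $n$, then (1) holds.*

A heuristic explains the constant. Suppose that $N(T)\approx T^\alpha$ and that the sample spectrum follows the population one. Then $T_k\approx k^{2+1/\alpha}$, and Proposition 2 demands $T_k^{1+\alpha}\ll n$. The resulting exponent of $k$ is
$$
(2+1/\alpha)(1+\alpha)=3+2\alpha+1/\alpha\ge3+2\sqrt2=(3-2\sqrt2)^{-1}.\tag{3}
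$$
The proof shows that an irregular spectrum cannot evade (3). The only escape is for much of the population spectrum to come from large curves too rare to have been sampled. The $q$th moment limits such curves, and this yields (1).

## 3 Examples

### 3.1 Example 1: polynomial decay

**Proposition 4.** *Consider a model with ${\rm E}\|X\|^4<\infty$ that satisfies (A4), that is, $\lambda_j\asymp j^{-a}$ and $\lambda_j-\lambda_{j+1}=O(j^{-a-1})$ for some $a\in(1,2]$. It sustains $p_n\to\infty$ if and only if*
$$
p_n=o\big(n^{a/\{(a+1)(a+2)\}}\big).
$$

The threshold does not depend on $\beta^*$ or on further features of the law of $X$. Brownian motion has $a=2$ and exponent $1/6$. The exponent is largest at $a=\sqrt2$, where it equals $3-2\sqrt2$.

**Remark 2.** Principal component regression has no such barrier. Least squares on $\hat\phi_1,\ldots,\hat\phi_p$ has squared error $\kappa_p+\sum_{j\le p}\|e_j\|^2/(n\hat\lambda_j)$. For Gaussian $X$ and $p=o(n)$, we have $\Pr(\hat\lambda_p\ge\lambda_p/2)\to1$, since the sample covariance matrix of the first $p$ standardized scores approaches the identity in norm. With Lemma A.1(c), this gives consistency under (A4) whenever $p\to\infty$ and $p=o(n^{1/(a+1)})$. That exponent tends to $1/2$ as $a\downarrow1$.

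### 3.2 Example 2: rare bursts

Let $p_n\to\infty$ be non-decreasing and satisfy (1). Define
$$
n_l=\min\{n:p_n\ge2^l\},\qquad\pi_l=\sum_{i\ge l}2^{i-l}/n_i,\qquad l\ge1.
$$
Since $1/n_l\le\sum_{n\ge n_l}n^{-2}$, interchanging sums in (1) gives $\sum_l2^{l(1+q/2)}/n_l<\infty$. A second interchange gives $\sum_l2^{l(1+q/2)}\pi_l<\infty$. Also, $\pi_l\ge1/n_l$ and $\pi_{l+1}\le\pi_l/2$.

Choose $1\le\omega_l\to\infty$ so slowly that $\sum_l2^l\pi_l(2^l\omega_l)^{q/2}<\infty$. Choose $l_0$ with $\sum_{l\ge l_0}2^{l+3}\pi_l\le1/4$. Split the orthonormal cosine basis of $L_2(\mathbb I_X)$ into blocks $\mathcal B_l$, $l\ge l_0$, of $2^{l+3}$ functions each. For every $l\ge l_0$ and every $\phi\in\mathcal B_l$, let
$$
X=U(2^l\omega_l)^{1/2}\phi\quad\text{with probability }\pi_l,\tag{4}
$$
and let $X=0$ with the remaining probability. Here $U$ is uniform on $[-2,-1]\cup[1,2]$ and independent of the choice of $\phi$.

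This predictor has smooth paths, mean zero and ${\rm E}\|X\|^q<\infty$. Its covariance function is continuous and its covariance operator is injective.

**Proposition 5.** *Let $q>2$, and let $p_n\to\infty$ be non-decreasing and satisfy (1). With the predictor (4), every $\beta^*\in L_2(\mathbb I_X\times\mathbb I_Y)$ and every independent non-zero Gaussian error give a model that sustains $p_n$.*

## 4 Conclusion & discussion

With independent non-zero Gaussian errors, fAPLS never estimates the slope consistently with a number of components of order $n^{1/2}$. The supremal exponent is $1/3$ under a fourth moment and $3-2\sqrt2$ for Gaussian predictors. Taking $\mu_Y$, $\beta^*$ and $\varepsilon$ constant in $t$ gives the same results for the scalar-response method of Delaigle and Hall (2012). The negative results also hold in the supremum norm, which dominates a multiple of the $L_2$ norm.

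We assume independent errors, whereas Zhou (2020) asks only that the Gaussian error be uncorrelated with $X$. We also assume fully observed curves and exact arithmetic. The lower bounds concern the slope and do not rule out consistent prediction with more components. Finally, Proposition 1 does not classify sequences with $\liminf\ln p_n/\ln n\le3-2\sqrt2$. In particular, the exact boundary within the window $n^{3-2\sqrt2+o(1)}$ is left open.

## Appendix

The conditions are the following.

- **(A1)** ${\rm E}\|X\|^2<\infty$, and $\lambda_j>0$ for all $j$.
- **(A2)** $\beta^*$ lies in the closure of the range of $\Gamma$.
- **(A3)** $\varepsilon$ is a zero-mean Gaussian element of $L_2(\mathbb I_Y)$, independent of $X$, with $\sigma^2>0$.
- **(A4)** For some $a\in(1,2]$, some $C\ge1$ and all $j$, we have $C^{-1}j^{-a}\le\lambda_j\le Cj^{-a}$ and $\lambda_j-\lambda_{j+1}\le Cj^{-a-1}$.

Condition (A2) is weaker than (C1) of Zhou (2020). It is necessary for consistency, because $\hat\beta_p$ almost surely lies in that closure. Conditions (A1)–(A3) are in force throughout, while (A4) is assumed only in the proof of Proposition 4.

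As $\hat\beta_p$ is unaffected by shifts of $X$, we take $\mu_X=0$. Write
$$
h(x)={\rm E}\big[\|X\|^2\mathbf 1\{\|X\|^2>x\}\big],\qquad\hat R_0=n^{-1}\sum_iX_i\otimes X_i=\hat R+\bar X\otimes\bar X.
$$
By the law of large numbers in Hilbert space, $\hat\Gamma\to\Gamma$ in operator norm and $\hat r\to\Gamma\beta^*$, almost surely. Positive constants $c$ and $C$ may change from line to line.

**Lemma A.1.**

*(a) ${\rm E}\hat N(T)\le N(T)$, and hence $\Pr(\hat\lambda_k\ge1/T)\le2N(T)/k$.*

*(b) If $N(T)\ge2400$ and $Th(n/T)\le N(T)/2$, then $\Pr\{\hat N(T)\ge N(T)/70\}\ge2/3$.*

*(c) If $k=k_n\to\infty$, then $\kappa_k=o_p(1)$.*

*Proof.* For a positive trace-class operator $M$, put $F(M)={\rm tr}\{I-(I+TM)^{-1}\}$. Then $N(T)=F(R)$ and $\hat N(T)=F(\hat R)$.

(a) The quantity $\langle f,(I+TM)^{-1}f\rangle=\sup_g\{2\langle f,g\rangle-\langle g,(I+TM)g\rangle\}$ is convex and decreasing in $M$. Summing over an orthonormal basis shows that $F$ is concave and increasing. Jensen's inequality and ${\rm E}\hat R\preceq R$ give the first claim. The second follows from Markov's inequality, since $\hat\lambda_k\ge1/T$ implies $\hat N(T)\ge k/2$.

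(b) Let $\tilde X_i=X_i\mathbf 1\{\|X_i\|^2\le n/T\}$, $\hat\Sigma=n^{-1}\sum_i\tilde X_i\otimes\tilde X_i$ and $\Sigma={\rm E}\hat\Sigma$. Interlacing and $\hat R_0\succeq\hat\Sigma$ give
$$
F(\hat R)\ge F(\hat R_0)-1\ge F(\hat\Sigma)-1.
$$
The operator $R-\Sigma$ is positive with trace $h(n/T)$, and $x\mapsto Tx/(1+Tx)$ is $T$-Lipschitz. Comparing ordered eigenvalues gives $v:=F(\Sigma)\ge N(T)-Th(n/T)\ge N(T)/2$.

Put $\Omega=T(I+T\Sigma)^{-1}$, $\xi_i=n^{-1/2}\Omega^{1/2}\tilde X_i$ and $\Xi=\sum_i\xi_i\otimes\xi_i$. Then $\|\xi_i\|\le1$, and ${\rm E}\,\Xi$ has trace $v$ and operator norm at most one. By independence,
$$
{\rm var}({\rm tr}\,\Xi)\le v,\qquad{\rm E}\,{\rm tr}(\Xi^2)\le\sum_i{\rm E}\|\xi_i\|^4+{\rm tr}\{({\rm E}\,\Xi)^2\}\le2v.
$$
So ${\rm tr}\,\Xi\ge v/2$ and ${\rm tr}(\Xi^2)\le8v$ hold together with probability at least $3/4-4/v\ge2/3$.

The non-zero eigenvalues of $\Xi$ are those of $\hat\Sigma^{1/2}\Omega\hat\Sigma^{1/2}\preceq T\hat\Sigma$. On the event above, the Cauchy–Schwarz inequality therefore gives
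$$
F(\hat\Sigma)\ge{\rm tr}\{\Xi(I+\Xi)^{-1}\}\ge\frac{({\rm tr}\,\Xi)^2}{{\rm tr}\,\Xi+{\rm tr}(\Xi^2)}\ge\frac v{34}.
$$
Thus $\hat N(T)\ge N(T)/68-1\ge N(T)/70$.

(c) For any surface $f$,
$$
\kappa_k^{1/2}\le\|\beta^*-\Gamma f\|+\|(\Gamma-\hat\Gamma)f\|+\hat\lambda_{k+1}\|f\|.
$$
The last two terms are $o_p(1)$, since $\hat\lambda_{k+1}\le{\rm tr}\,\hat R/k$. By (A2), the first can be made arbitrarily small. ∎

When $\hat H_p$ is invertible, let $\theta_p>0$ be the minimum of $\int xQ^2{\rm d}\hat\nu/\int Q^2{\rm d}\hat\nu$ over non-zero polynomials $Q$ of degree below $p$. For $\zeta\ge0$, define
$$
D(\zeta)=\Big\{\int\frac{{\rm d}\hat\nu(x)}{(x+\zeta)^2}\Big\}^{1/2},\qquad V(\zeta)=\Big\{\frac1n\sum_j\frac{\hat\lambda_j\|e_j\|^2}{(\hat\lambda_j+\zeta)^2}\Big\}^{1/2}.
$$
Here $D(\zeta)$ is the norm of a ridge estimator. The triangle inequality gives $D(\zeta)\le\|\beta^*\|+V(\zeta)$.

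For $\zeta=0$, the next lemma is the shrinkage property of PLS (de Jong, 1995). Its proof is the classical Gauss quadrature bound (see Golub and Meurant, 2010).

**Lemma A.2.** *If $\hat H_p$ is invertible, then $\|\hat\beta_p\|\le(1+\zeta/\theta_p)D(\zeta)$ for all $\zeta\ge0$.*

*Proof.* Let $\hat\Gamma_p$ be the compression of $\hat\Gamma$ to ${\rm span}\{\hat r,\ldots,\hat\Gamma^{p-1}\hat r\}$. Its smallest eigenvalue is $\theta_p$, and the normal equations read $\hat\Gamma_p\hat\beta_p=\hat r$.

Let $\nu_p$ be the spectral measure of $\hat\Gamma_p$ at $\hat r$. It has at most $p$ atoms. Since $\hat\Gamma_p^j\hat r=\hat\Gamma^j\hat r$ for $j<p$, the moments of $\nu_p$ and $\hat\nu$ agree up to order $2p-1$.

Let $g$ be the Hermite interpolant of $f(x)=(x+\zeta)^{-2}$ with double nodes at the atoms of $\nu_p$. Its degree is at most $2p-1$. All even derivatives of $f$ are positive, so the remainder formula gives $g\le f$ on $(0,\infty)$. Hence
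$$
\int f\,{\rm d}\nu_p=\int g\,{\rm d}\nu_p=\int g\,{\rm d}\hat\nu\le D(\zeta)^2.
$$
Finally, $\|\hat\beta_p\|^2=\int x^{-2}{\rm d}\nu_p\le(1+\zeta/\theta_p)^2\int f\,{\rm d}\nu_p$. ∎

**Lemma A.3.** *If $p_n\to\infty$ and $\|\hat\beta_{p_n}\|\le\|\beta^*\|+o_p(1)$, then $\|\hat\beta_{p_n}-\beta^*\|=o_p(1)$.*

*Proof.* The estimator minimizes $\langle\beta,\hat\Gamma\beta\rangle-2\langle\beta,\hat r\rangle$ over its Krylov space. Uniformly on bounded sets, this criterion converges to $\|\Gamma^{1/2}(\beta-\beta^*)\|^2$ plus a constant.

Fix $m$ and define $Q$ by $1-xQ(x)=(1-x/\lambda_1)^m$. For large $n$ the Krylov space contains $Q(\hat\Gamma)\hat r$, which converges to $\beta^*-(I-\Gamma/\lambda_1)^m\beta^*$. With $\Delta=\hat\beta_{p_n}-\beta^*=O_p(1)$, it follows that
$$
\|\Gamma^{1/2}\Delta\|^2\le\|\beta^*\|^2\max_{0\le x\le\lambda_1}x(1-x/\lambda_1)^{2m}+o_p(1).
$$
As $m$ is arbitrary, $\Gamma^{1/2}\Delta=o_p(1)$. So $\langle\Delta,\Gamma f\rangle=o_p(1)$ for each $f$, and (A2) gives $\langle\Delta,\beta^*\rangle=o_p(1)$. Now use $\|\Delta\|^2=\|\hat\beta_{p_n}\|^2-\|\beta^*\|^2-2\langle\Delta,\beta^*\rangle$. ∎

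**Lemma A.4.**

*(a) For $k\ge2$, there is a polynomial $\Phi$ of degree $k-1$ with $\Phi(0)=1$ and $0\le\Phi(x)\le(1+k^2x/10)^{-1}$ on $[0,1]$.*

*(b) Let $0<\delta\le1/2$ and $u_i\in[i,i+\delta]$ for $1\le i\le p$. For each $k\le p$,*
$$
\prod_{i\le p,\ i\ne k}\frac{u_i^2}{|u_i^2-u_k^2|}\le2(2ek)^{7\delta}.
$$

*Proof.* (a) Take the Fejér polynomial $\Phi(\sin^2\varphi)=\sin^2(k\varphi)/(k^2\sin^2\varphi)$. We must show that $k^2\csc^2(k\varphi)-\csc^2\varphi\ge k^2/10$ on $(0,\pi/2]$.

For $\varphi\ge\pi/k$, this holds because $\csc^2\varphi\le k^2/4$. For $\varphi<\pi/k$, use the identity $k^2\csc^2(k\varphi)=\sum_{l=0}^{k-1}\csc^2(\varphi+l\pi/k)$. Its last term is $\csc^2(\pi/k-\varphi)\ge k^2/\pi^2$.

(b) We use $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$. For $i>k$, the $i$th factor is at most
$$
\frac{i^2}{i^2-(k+\delta)^2}\le\frac{i^2}{i^2-k^2}\exp\Big\{\frac{2\delta(2k+1)}{i^2-k^2}\Big\}.
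$$
For $i<k$, it is at most
$$
\frac{(i+\delta)^2}{(k-i-\delta)(k+i)}\le\frac{i^2}{k^2-i^2}\exp\Big(\frac{2\delta}i+\frac{2\delta}{k-i}\Big).
$$
Since $\sum_{i>k}(i^2-k^2)^{-1}=(2k)^{-1}\sum_{i\le2k}i^{-1}$, the exponents add up to at most $7\delta\{1+\ln(2k)\}$. The factors $i^2/(i^2-k^2)$ with $i>p$ exceed one and may be appended. Euler's product for the sine gives $\prod_{i\ge1,\,i\ne k}i^2/|i^2-k^2|=2$. ∎

**Proof of Proposition 2.** We annihilate the leading eigenvalues and damp the others, a device taken from the noise-free theory cited in Section 1. With $\Phi$ from Lemma A.4(a), put
$$
P(x)=\Phi(x/\hat\lambda_k)\prod_{j\le k}(1-x/\hat\lambda_j),\qquad P_j=P(\hat\lambda_j).
$$
Then $P_j=0$ for $j\le k$, and $0\le P_j\le(1+T_k\hat\lambda_j)^{-1}$ for all $j$.

The polynomial $Q(x)=\{1-P(x)\}/x$ has degree below $2k$. At $\beta=Q(\hat\Gamma)\hat r$, the criterion (2) equals $\sum_jP_j^2\|y_j\|^2$. For $p\ge2k$ and $\Delta=\hat\beta_p-\beta^*$, we therefore have
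$$
\sum_j\|e_j-(n\hat\lambda_j)^{1/2}\Delta_{[j]}\|^2\le\sum_jP_j^2\|y_j\|^2.\tag{5}
$$
On the other hand, minimizing a quadratic in $\Delta_{[j]}$ gives
$$
\|e_j-(n\hat\lambda_j)^{1/2}\Delta_{[j]}\|^2+\frac nS\|\Delta_{[j]}\|^2\ge\frac{\|e_j\|^2}{1+S\hat\lambda_j}.\tag{6}
$$

The hypothesis $\hat N(S)\le G/2$ implies $S\le T_k$. So the numbers $c_j=(1+S\hat\lambda_j)^{-1}-(1+T_k\hat\lambda_j)^{-1}$ lie in $[0,1]$, and $\sum_jc_j=G-\hat N(S)\in[G/2,G]$. Summing (6) and using (5) yields $(n/S)\|\Delta\|^2\ge Z-B$, where
$$
Z=\sum_jc_j\|e_j\|^2-2\sum_jP_j^2(n\hat\lambda_j)^{1/2}\langle b_j,e_j\rangle,\qquad B=n\sum_jP_j^2\hat\lambda_j\|b_j\|^2\le\frac{n\kappa_k}{4T_k}.
$$
Neither $Z$ nor $B$ depends on $p$.

Conditionally on the predictors, ${\rm E}Z\ge\sigma^2G/2$. The two sums in $Z$ are uncorrelated by symmetry, and ${\rm var}\|\varepsilon\|^2\le2\sigma^4$. Hence
$$
{\rm var}\,Z\le2\sigma^4G+4\sigma^2B\le8\sigma^2(\sigma^2G/4+B).
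$$
By Chebyshev's inequality, $Z\ge\sigma^2G/4-B$ except with probability at most $32/G\le64/k$. On that event,
$$
\|\Delta\|^2\ge\frac{\sigma^2SG}{4n}-\frac{2SB}n\ge\frac{\sigma^2SG}{4n}-\kappa_k.\qquad∎
$$

**Lemma A.5.** *Suppose that a model sustains $p_n$.*

*(a) For all large $n$, $p_n\le24N(n/p_n)$.*

*(b) There do not exist a constant $A>1$, a subsequence of sample sizes and numbers $T=T(n)$ such that, along the subsequence,*

- *(i) $\liminf TN(T)/n>0$;*
- *(ii) $N(T/A)\le N(T)/1400$;*
- *(iii) $Th(n/T)\le N(T)/2$;*
- *(iv) $N(90T/p_n^2)\le p_n/60$.*

*Proof.* Put $k=\lfloor p_n/2\rfloor$, so that $k\ge p_n/3$ for large $n$. We have $\Pr(\hat\lambda_k>0)\to1$ by invertibility, and $\kappa_k=o_p(1)$ by Lemma A.1(c).

(a) If the claim fails along a subsequence, then $S=n/p_n$ satisfies $N(S)<k/8$ there. By Lemma A.1(a), $\hat N(S)\le k/4$ with probability at least $1/2$. Since $G\ge k/2$, Proposition 2 gives $\|\hat\beta_{p_n}-\beta^*\|^2\ge\sigma^2/24-\kappa_k$ with probability at least $1/2-o(1)$. This contradicts consistency.

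(b) Suppose that (i)–(iv) hold. By (i), $T\to\infty$ and hence $N(T)\to\infty$. For large $n$, Lemma A.1 gives
$$
\Pr\Big\{\hat N(T)\ge\frac{N(T)}{70}\Big\}\ge\frac23,\qquad\Pr\Big\{\hat N(T/A)>\frac{N(T)}{140}\Big\}\le\frac1{10},\qquad\Pr\Big(\hat\lambda_k\ge\frac{k^2}{10T}\Big)\le\frac1{10},
$$
by (iii), (ii) and (iv), respectively. With probability at least $7/15-o(1)$, we thus have $T_k\ge T$ and $G\ge N(T)/70\ge2\hat N(T/A)$. Proposition 2 with $S=T/A$ gives
$$
\|\hat\beta_{p_n}-\beta^*\|^2\ge\frac{\sigma^2TN(T)}{280An}-\kappa_k
$$
with probability at least $7/15-o(1)$. By (i), this contradicts consistency. ∎

**Proof of Proposition 3.** (a) With $T=n/p_n$, Lemma A.5(a) reads $p_n^2/n\le24N(T)/T$. The right-hand side is bounded, so $T\to\infty$. It then tends to zero.

(b) For $A>1$, put $m_l=N(A^l)$ and $w_l=m_l^{q/2}A^{-l}$. We first show that, for some $A$,
$$
\sum_lw_l<\infty.\tag{7}
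$$
Let $\alpha=\limsup_{T\to\infty}\ln N(T)/\ln T\in[0,1]$. If $\alpha=0$, then (7) holds with $A=2$. Assume $\alpha>0$. By (3) and $\gamma>3-2\sqrt2$, there is $\delta\in(0,\alpha)$ with
$$
\gamma(1+\alpha-\delta)(1+2\alpha+2\delta)>\alpha+\delta.\tag{8}
$$
Set $K=1400$ and define $A$ by $A^{\alpha-\delta}=K$. Call an index $l\ge1$ *critical* if $m_l\ge K^l$ and $m_l\ge Km_{l-1}$. By the definition of $\alpha$ and the monotonicity of $N$, the sequence $m_l/K^l$ is unbounded. Every sufficiently late index at which it sets a new record is critical, so there are infinitely many critical indices.

*Step 1: all large critical $l$ satisfy $m_l\le2A^lh(m_l)$.* Otherwise, take $T=A^l$ and $n=\lceil Tm_l\rceil$ along the infinitely many offending indices. Conditions (i) and (ii) of Lemma A.5(b) are immediate. Condition (iii) holds because $n/T\ge m_l$ and $h$ is non-increasing.

For (iv), note that $N(x)\le C(1+x^{\alpha+\delta})$ for all $x>0$, and that $p_n\ge n^\gamma\ge T^{\gamma(1+\alpha-\delta)}$. By (8),
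$$
\frac{N(90T/p_n^2)}{p_n}\le\frac C{p_n}+\frac{CT^{\alpha+\delta}}{p_n^{1+2\alpha+2\delta}}\to0.
$$
This contradicts Lemma A.5(b).

*Step 2: the critical terms are summable.* From one critical index to the next, $m_l$ grows by a factor of at least $K$. Since $q>2$, summing a geometric series gives
$$
\sum_{l\text{ critical}}m_l^{q/2-1}h(m_l)={\rm E}\Big[\|X\|^2\sum_{l\text{ critical}}m_l^{q/2-1}\mathbf 1\{m_l<\|X\|^2\}\Big]\le C\,{\rm E}\|X\|^q.
$$
By Step 1, $w_l\le2m_l^{q/2-1}h(m_l)$ for large critical $l$. Hence $\sum_{l\text{ critical}}w_l<\infty$.

*Step 3: the remaining terms.* Put $\eta=K^{q/2}/A$. At each of the infinitely many critical indices $w_l\ge\eta^l$, so Step 2 forces $\eta<1$. At any other index, either $w_l<\eta^l$ or $w_l<\eta w_{l-1}$. Thus, for all $l\ge1$,
$$
w_l\le\eta^l+\eta w_{l-1}+w_l\mathbf 1\{l\text{ critical}\}.
$$
Summing over $l\le L$ bounds $(1-\eta)\sum_{l=1}^Lw_l$ uniformly in $L$. This proves (7).

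*Step 4: from (7) to (1).* Consider the $n$ with $A^{l-1}m_{l-1}<n\le A^lm_l$, for large $l$. Each satisfies $p_n\le24m_l$. Indeed, if $p_n\ge m_l$, then $n/p_n\le A^l$ and Lemma A.5(a) applies.

Since $N(T)/T$ decreases, $m_{l-1}\ge m_l/A$. Using $\sum_{n>x}n^{-2}\le2/x$, we see that these $n$ contribute at most
$$
\frac{2(24m_l)^{1+q/2}}{A^{l-2}m_l}=Cw_l
$$
to the series (1). Summing over $l$ completes the proof. ∎

**Proof of Proposition 4.** Put $\alpha=1/a\in[1/2,1)$ and $\rho=n^{-1/(1+\alpha)}$, and write $p=p_n$. By (A4), $N(T)\le CT^\alpha$ for $T>0$ and $N(T)\ge cT^\alpha$ for $T\ge1$. The growth condition in the proposition is equivalent to
$$
p^{1+2\alpha}\rho^\alpha\to0.\tag{9}
$$

*Necessity.* Suppose that $p^{1+2\alpha}\rho^\alpha$ stays bounded away from zero along a subsequence. We check (i)–(iv) of Lemma A.5(b) with $T=\eta/\rho$, where $\eta>0$ is a small constant.

Since $TN(T)\asymp n$, (i) holds, and (ii) holds for a large constant $A$. The fourth moment gives $h(x)=o(1/x)$. As $\alpha\ge1/2$,
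$$
Th(n/T)=o(T^2/n)=o(T^{1-\alpha})=o\{N(T)\},
$$
which gives (iii). Finally, $N(90T/p^2)/p\le C\eta^\alpha/(p^{1+2\alpha}\rho^\alpha)$, so (iv) holds for small $\eta$. Hence the model does not sustain $p_n$.

*Sufficiency.* Assume (9). We bound $\theta_p$ from below and then apply Lemmas A.2 and A.3. By Lemma A.1(a), for $\zeta>0$,
$$
{\rm E}V(\zeta)^2\le\frac{\sigma^2N(1/\zeta)}{n\zeta}\le C(\rho/\zeta)^{1+\alpha}.\tag{10}
$$
Fix $\delta>0$ with $7\delta<1-\alpha$. Fix $A\ge1$ and $\omega\ge2A$, and put
$$
z=\omega\rho,\qquad J_k=[zk^2,z(k+\delta)^2],\qquad M_k=z^{-\alpha}k^{-1-2\alpha},\qquad1\le k\le p.
$$
The intervals $J_k$ are disjoint. By (9), $zp^2\to0$ and $\min_kM_k\to\infty$. Below, $n$ is large, and the constants do not depend on $A$, $\omega$, $k$ or $n$.

*Step 1: each $J_k$ contains many sample eigenvalues.* By (A4), $\lambda_j-\lambda_{j+1}\le C\lambda_{j+1}^{1+\alpha}$. So every gap $[\lambda_{j+1},\lambda_j]$ that meets $J_k$ has length at most $C(zk^2)^{1+\alpha}$. The middle third of $J_k$ lies in $(0,\lambda_1)$ and has length at least $2\delta zk/3$. It therefore contains at least $2c_1M_k$ of the $\lambda_j$, for some constant $c_1>0$.

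Let $\mathcal E$ be the event that each $J_k$ contains at least $c_1M_k$ of the $\hat\lambda_j$. If $\mathcal E$ fails at some $k$, then
$$
\sum_{j\ge1}(\hat\lambda_j-\lambda_j)^2\ge c_1M_k(2\delta zk/3)^2=c\,\omega^{2-\alpha}n^{-1}(\rho k)^{1-2\alpha}\ge c\,\omega/n,
$$
because $\rho k\le1$ and $1/2\le\alpha<1$.

By the Hoffman–Wielandt inequality (Bhatia and Elsner, 1994), the left-hand side is at most the squared Hilbert–Schmidt norm of $\hat R-R$. That has mean at most $C/n$ under the fourth moment. Thus $\Pr(\mathcal E^c)\le C/\omega$. On $\mathcal E$, the matrix $\hat H_p$ is almost surely invertible.

Put $W_k=\sum_{j:\hat\lambda_j\in J_k}\|y_j\|^2$. Project the $y_j$ on a fixed direction in which $\varepsilon$ has positive variance. Given the predictors and on $\mathcal E$, this bounds $W_k$ below by a constant multiple of a non-central chi-square variable with $m\ge c_1M_k\ge4$ degrees of freedom. Such a variable stochastically dominates the central one, whose reciprocal has mean $1/(m-2)$. Therefore
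$$
{\rm E}(W_k^{-1}\mathbf 1_{\mathcal E})\le C/M_k.\tag{11}
$$

*Step 2: polynomials of degree below $p$ cannot concentrate near zero.* Work on $\mathcal E$. Let $Q$ be such a polynomial, and let $x_k=zu_k^2$ minimize $|Q|$ over $J_k$. Then
$$
L(Q):=\int_{[z,\infty)}xQ^2\,{\rm d}\hat\nu\ge n^{-1}z^2\sum_kk^4W_kQ(x_k)^2.
$$
For $x\in[0,z]$ we have $|x_i-x|\le x_i$. Lagrange interpolation at $x_1,\ldots,x_p$ and Lemma A.4(b) then give $|Q(x)|\le C\sum_kk^{7\delta}|Q(x_k)|$. By the Cauchy–Schwarz inequality,
$$
\max_{[0,z]}Q^2\le\Lambda L(Q),\qquad\Lambda=Cnz^{-2}\sum_{k\le p}k^{14\delta-4}W_k^{-1}.
$$
The variable $\Lambda$ does not depend on $Q$. By (11) and the choice of $\delta$,
$$
{\rm E}(\Lambda\mathbf 1_{\mathcal E})\le Cnz^{\alpha-2}\sum_{k\ge1}k^{14\delta+2\alpha-3}\le C\omega^{-1}\rho^{-3}.\tag{12}
$$

*Step 3: a lower bound for $\theta_p$.* We have $\hat\nu([0,A\rho])\le4A^2\rho^2D(\rho)^2$, and $x-A\rho\ge x/2$ for $x\ge z$. On $\mathcal E$, every $Q$ of degree below $p$ thus satisfies
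$$
\int(x-A\rho)Q^2\,{\rm d}\hat\nu\ge L(Q)\big\{\tfrac12-4A^3\rho^3D(\rho)^2\Lambda\big\}.
$$
The right-hand side is non-negative if $D(\rho)^2\le\omega^{1/2}$ and $8A^3\rho^3\Lambda\le\omega^{-1/2}$. By (10), ${\rm E}D(\rho)^2\le C$. Markov's inequality and (12) now give
$$
\limsup_{n\to\infty}\Pr(\hat H_p\text{ is singular or }\theta_p<A\rho)\le CA^3\omega^{-1/2}.
$$
The left-hand side does not involve $\omega$, so it is zero for every $A$.

*Step 4: conclusion.* Apply Lemma A.2 with $\zeta=A^{1/2}\rho$. With probability tending to one,
$$
\|\hat\beta_p\|\le(1+A^{-1/2})\{\|\beta^*\|+V(\zeta)\},
$$
and ${\rm E}V(\zeta)^2\le CA^{-1/2}$ by (10). As $A$ is arbitrary, $\|\hat\beta_p\|\le\|\beta^*\|+o_p(1)$. Lemma A.3 finishes the proof. ∎

**Proof of Proposition 5.** For $\phi\in\mathcal B_l$, let $n_\phi$ count the observations that are non-zero multiples of $\phi$. It is binomial with parameters $n$ and $\pi_l$. The operator $\hat R_0$ is diagonal in the cosine basis. Its entry at $\phi$ vanishes if $n_\phi=0$ and is at least $2^l\omega_ln_\phi/n$ otherwise. Its positive entries are almost surely distinct, because $U$ has a density.

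With probability tending to one, at least half of the $X_i$ vanish. Work on this event. The Cauchy–Schwarz inequality gives $\bar X\otimes\bar X\preceq\hat R_0/2$, so
$$
\hat R_0/2\preceq\hat R\preceq\hat R_0.\tag{13}
$$

*Invertibility.* By (13), $\hat R$ and $\hat R_0$ have the same rank. Each positive eigenvalue of $\hat R$ has multiplicity at most two, since its eigenvectors orthogonal to $\bar X$ are eigenvectors of $\hat R_0$ with the same eigenvalue. It thus suffices that the rank be at least $2p_n$.

Choose $l$ with $2^l\le p_n<2^{l+1}$. Then $l\to\infty$ and $n\pi_l\ge n/n_l\ge1$. The number of $\phi\in\mathcal B_l$ with $n_\phi\ge1$ has mean at least $(1-e^{-1})2^{l+3}$. Its variance is at most $2^{l+3}$, because the indicators are negatively correlated. By Chebyshev's inequality, it exceeds $2^{l+2}>2p_n$ with probability tending to one.

*Consistency.* Lemma A.2 with $\zeta=0$ gives $\|\hat\beta_{p_n}\|\le\|\beta^*\|+V(0)$. By (13),
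$$
{\rm E}\{V(0)^2\mid X_1,\ldots,X_n\}=\sum_j\frac{\sigma^2}{n\hat\lambda_j}\le2\sigma^2\sum_{l\ge l_0}\ \sum_{\phi\in\mathcal B_l:\,n_\phi\ge1}\frac1{2^l\omega_ln_\phi}.
$$
For a binomial count, ${\rm E}(n_\phi^{-1};\,n_\phi\ge1)\le\min\{n\pi_l,2/(n\pi_l)\}$. So the mean of the right-hand side is at most
$$
C\sum_{l\ge l_0}\omega_l^{-1}\min\{n\pi_l,(n\pi_l)^{-1}\}.
$$
Since $\pi_{l+1}\le\pi_l/2$, the minima sum to at most $4$. Each of them tends to zero as $n\to\infty$, and $\omega_l\to\infty$. The whole sum therefore tends to zero. Hence $V(0)=o_p(1)$, and Lemma A.3 applies. ∎

**Proof of Proposition 1.** Part (a) combines Propositions 3(b) and 5.

For (b), first let $\gamma<3-2\sqrt2$. Take $X=\sum_jj^{-1/\sqrt2}\xi_j\phi_j$, where the $\phi_j$ form the cosine basis and the $\xi_j$ are independent standard normal variables or independent random signs. The first choice is Gaussian and the second has bounded norm. In both cases $\lambda_j=j^{-\sqrt2}$, so Proposition 4 shows that $\lceil n^\gamma\rceil$ is sustained.

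Now let $\gamma>3-2\sqrt2$. By (a), some model with ${\rm E}\|X\|^q<\infty$ sustains $\lceil n^\gamma\rceil$ if and only if $\gamma<2/(q+2)$. Gaussian and bounded predictors have moments of every order, so no model with such a predictor sustains it. ∎
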